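# A SHORT PROOF OF PARETO OPTIMALITY FOR MULTICLASS SUPPORT VECTOR MACHINES MAXIMIZING GEOMETRIC MARGINS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tatsumi, Hayashida, Kawachi and Tanino treated the geometric margins of a multiclass support vector machine as simultaneous objectives, and proved that a sequence of second-order cone programs leads to a Pareto optimal vector of margins. We derive their convergence theorem from one estimate: each step gains a fixed fraction of any improvement that is still available. The proof needs no auxiliary problem at the limit and no preliminary characterization of Pareto optimality. It also gives a geometric rate, and the closedness assumption of the original theorem turns out to be redundant.

**Key words:** *multiclass classification, support vector machine, geometric margin, Pareto optimality, Benson's method, fractional programming*

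**Mathematics Subject Classification:** *62H30, 90C29, 90C32*

## 1 Introduction

In the *all together* approach to multiclass classification, one affine function is assigned to each class, and all of them are trained in a single optimization problem [11, 12]. Tatsumi, Hayashida, Kawachi and Tanino [7] observed that the usual formulation need not maximize the distances from the patterns to the discriminant hyperplanes. They took these distances as the objectives of a multiobjective support vector machine (SVM). A soft-margin version appears in [8], and [9] surveys the subject.

The main theorem of [7], Theorem 4.5, concerns an iteration called IMB, which is based on Benson's method [1] and solves one second-order cone programming (SOCP) problem per step. It states that the objective vectors converge to a Pareto optimal value and that the optimal values of the subproblems tend to zero. The proof in [7], which is the only one we know, rests on five lemmas and two theorems about a single subproblem. It first establishes convergence. It then obtains Pareto optimality by contradiction, solving a further subproblem at the limit and carrying its solution back to the earlier steps.

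In this paper, we bound the value of a subproblem from above by the improvement actually made, and from below by any improvement that could be made. The distance to any feasible common upper bound of the objective vectors therefore contracts. Every such upper bound is then the limit, which gives convergence and Pareto optimality at once.

The ingredients have precedents. The upper estimate and the use of rescaling come from [7], and it is the lower estimate that shortens the argument. Bounding denominators on both sides is a standard device in the analysis of Dinkelbach's method [3] for scalar fractional programs; see Schaible [5] and Crouzeix, Ferland and Schaible [2]. Related iterations for multiobjective linear fractional programs appear in [6, 10]. Finding a maximal element in a shrinking sequence of sets is familiar from Ekeland's principle [4]. None of these results is invoked in our proofs.

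Sections 2 and 3 describe the problem and the models. Section 4 proves the main theorem, and also recovers the results of [7] on the ε-constraint method. Section 5 shows by an example that a restriction used tacitly in [7] cannot simply be omitted, and Section 6 concludes.

## 2 Multiclass Classification

Let the patterns $x^1,\dots,x^m\in\mathbb R^n$ be divided into $k\ge2$ classes, with nonempty index sets $I_1,\dots,I_k$. A classifier $(w,b)$ assigns a point $x$ to a class $p$ maximizing $w^{p\top}x+b^p$. We write

$$g_{pq}(x):=(w^p-w^q)^\top x+b^p-b^q,\qquad \nu_{pq}:=\|w^p-w^q\|.$$

The data are assumed to be piecewise linearly separable, that is, some classifier satisfies $g_{pq}(x^i)>0$ for all $i\in I_p$ and $q\ne p$. For such a classifier, the *geometric margin* between classes $p$ and $q$ is

$$d_{pq}(w,b):=\frac{s_{pq}(w,b)}{\nu_{pq}},\qquad s_{pq}(w,b):=\min_{i\in I_p\cup I_q}|g_{pq}(x^i)|.$$

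The letter $j$ ranges over the set $J$ of pairs $pq$ with $p<q$, and $R$ denotes half the diameter of the set of patterns.

## 3 Multiobjective Model

Inequalities between vectors are componentwise, and $\|\cdot\|_1$ is the $\ell_1$-norm. A vector $u$ *dominates* $v$ if $u\ge v$ and $u\ne v$, and it *strictly dominates* $v$ if all its components are larger. A feasible point is *Pareto optimal* if no feasible point has an objective vector dominating its own. Using strict domination instead defines *weak* Pareto optimality.

The two models of [7] are

$$\text{(M1)}\qquad \max_{w,b}\ d(w,b)\quad\text{s.t.}\quad g_{pq}(x^i)\ge1,\quad i\in I_p,\ q\ne p,$$

and, in the variables $z=(w,b,\sigma)$ with $\sigma\in\mathbb R^J$,

$$\text{(M2)}\qquad
\begin{array}{ll}
\max\limits_z & \theta(z):=(\sigma_j/\nu_j)_{j\in J}\\[2pt]
\text{s.t.} & g_{pq}(x^i)\ge\sigma_{pq},\quad i\in I_p,\ pq\in J,\\
& g_{pq}(x^i)\le-\sigma_{pq},\quad i\in I_q,\ pq\in J,\\
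& \sigma_j\ge1,\quad j\in J.
\end{array}$$

Let $F$ be the feasible set of (M2), which is closed. Subtracting the constraints for one pattern of each class in a pair gives $2\sigma_j\le2R\nu_j$. Thus $\theta$ is well defined and continuous on $F$, and

$$0<\theta_j(z)\le R,\qquad z\in F,\ j\in J. \tag{3.1}$$

The following proposition, which is Theorems 3.8 and 3.9 of [7], translates results on (M2) into results on geometric margins.

**Proposition 3.1.** *If $(w,b,\sigma)$ is (weakly) Pareto optimal for* (M2), *then so is $(w,b)$ for* (M1). *If $(w,b)$ is (weakly) Pareto optimal for* (M1), *then so is $(w,b,s(w,b))$ for* (M2).

*Proof.* We have $(w,b,\sigma)\in F$ exactly when $(w,b)$ is feasible for (M1) and $1\le\sigma_j\le s_j(w,b)$ for all $j$. In that case $\theta(w,b,\sigma)\le d(w,b)$, with equality for $\sigma=s(w,b)$. Hence a vector is (strictly) dominated by a feasible value of $d$ if and only if it is (strictly) dominated by a feasible value of $\theta$. Both assertions follow. □

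For $z\in F$, define

$$U(z):=\{y\in F\mid\theta(y)\ge\theta(z)\},\qquad
\kappa(z):=\frac{\max_j\sigma_j}{\min_j\sigma_j},\qquad
c^M(z):=\sup_{y\in U(z)}\kappa(y).$$

In [7], $U(z)$ and $c^M(z)$ are written $F_{w,b,\sigma}(\mathrm{M2})$ and $c^M_{w,b,\sigma}$. Multiplying $z$ by a positive number preserves $\theta$, $\kappa$ and every constraint except possibly $\sigma_j\ge1$. Therefore

$$z\in F,\quad a\ge\kappa(z)\quad\Longrightarrow\quad (a/\sigma_j)\,z\in F\ \text{ for every } j\in J. \tag{3.2}$$

Assumption 3.5 of [7] requires $\theta(U(z))$ to be closed, and hence compact by (3.1). The next lemma allows us to do without this assumption.

**Lemma 3.2.** *For $z\in F$ and $c\in\mathbb R^J$, the set*

$$S(z,c):=\{(w,b,\sigma)\in U(z)\mid \sigma\le c,\ (w^1,b^1)=0\}$$

*is compact. If $c^M(z)<\infty$, then $\theta(U(z))$ is compact.*

*Proof.* The set is closed. It is bounded because, for $q>1$, we have $\|w^q\|=\nu_{1q}\le c_{1q}/\theta_{1q}(z)$, and $-b^q$ lies between $w^{q\top}x^i$ and $w^{q\top}x^{i'}$ for $i\in I_1$, $i'\in I_q$.

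Now let every $c_j$ equal $c^M(z)$. Dividing a point of $U(z)$ by its smallest $\sigma_j$, and then subtracting $(w^1,b^1)$ from each $(w^p,b^p)$, moves it into $S(z,c)$ without changing $\theta$. Thus $\theta(U(z))=\theta(S(z,c))$. □

## 4 Single-objective Models

### 4.1 Iteration Based on Benson's Method

Given $z\in F$ and a vector $c\in\mathbb R^J$ of upper bounds, consider

$$\mathrm P(z,c)\qquad \max_y\ \varphi_z(y)\quad\text{s.t.}\quad y\in U(z),\quad\sigma(y)\le c,$$

where

$$\varphi_z(y):=\sum_{j}\bigl(\sigma_j(y)-\theta_j(z)\nu_j(y)\bigr)
=\sum_j\nu_j(y)\bigl(\theta_j(y)-\theta_j(z)\bigr). \tag{4.1}$$

This is the SOCP problem (P2max-sum) of [7] after elimination of its variables $l_j$, which equal the summands of (4.1) at an optimum. If $\min_jc_j\ge c^M(z)$, then $z/\min_j\sigma_j(z)$ is feasible, and the maximum is attained on the compact set $S(z,c)$.

Starting from $z^0\in F$, the method IMB repeats the following step for $\tau=0,1,\dots$.

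> **IMB.** Choose $c^\tau\in\mathbb R^J$. Let $z^{\tau+1}$ be any optimal solution of $\mathrm P(z^\tau,c^\tau)$, and let $L_\tau$ be the optimal value.

In practice one stops when $L_\tau$ is small. We let the iteration continue indefinitely, which covers both terminating and nonterminating runs.

By (4.1), the objective is a weighted sum of nonnegative improvements, with weights $\nu_j=\sigma_j/\theta_j$. We only need to bound these weights.

**Lemma 4.1.** *Let $z\in F$ and $a:=\min_jc_j\ge c^M(z)$. Let $z^+$ be optimal for $\mathrm P(z,c)$, with value $L$. If $c^M(z)\le C<\infty$ and $0<\mu\le\min_j\theta_j(z)$, then for every $y\in U(z)$,*

$$\frac1{CR}\,\|\theta(y)-\theta(z)\|_1\ \le\ \frac La\ \le\ \frac C\mu\,\|\theta(z^+)-\theta(z)\|_1. \tag{4.2}$$

*Proof.* Rescale $y$ so that $\max_j\sigma_j(y)=a$. By (3.2), it is then feasible for $\mathrm P(z,c)$, so $\varphi_z(y)\le L$. Since $\kappa(y)\le C$, every $\sigma_j(y)$ is at least $a/C$. Hence $\nu_j(y)\ge a/(CR)$ by (3.1), and (4.1) gives the left inequality.

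Since $\min_j\sigma_j(z^+)\le a$ and $\kappa(z^+)\le C$, every $\sigma_j(z^+)$ is at most $Ca$. Hence $\nu_j(z^+)\le Ca/\mu$, and (4.1) applied to $L=\varphi_z(z^+)$ gives the right inequality. □

We can now prove the main theorem.

**Theorem 4.2.** *Suppose that $a_\tau:=\min_jc^\tau_j\ge c^M(z^\tau)$ for every $\tau$ in* IMB. *Then there is a Pareto optimal solution $\hat z\in U(z^0)$ of* (M2) *such that*

$$\theta(z^\tau)\to\theta(\hat z)\qquad\text{and}\qquad L_\tau/a_\tau\to0,$$

*both at a geometric rate. In particular, $L_\tau\to0$ if $(a_\tau)$ is bounded.*

*Proof.* Since $z^{\tau+1}\in U(z^\tau)$, the sets $U(z^\tau)$ decrease. Their images under $\theta$ are nonempty and compact, and so have a common point. Membership in $U(z^\tau)$ depends only on the value of $\theta$, so the set $U_\infty:=\bigcap_\tau U(z^\tau)$ contains a point $\hat z$.

Take any $y\in U_\infty$ and put $e_\tau:=\|\theta(y)-\theta(z^\tau)\|_1$. Lemma 4.1 applies at every step with $C:=c^M(z^0)\le a_0$ and $\mu:=\min_j\theta_j(z^0)$. As $\theta(z^\tau)\le\theta(z^{\tau+1})\le\theta(y)$, it reads

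$$\frac{e_\tau}{CR}\ \le\ \frac{L_\tau}{a_\tau}\ \le\ \frac C\mu\,(e_\tau-e_{\tau+1}).$$

Consequently

$$e_{\tau+1}\le\Bigl(1-\frac{\mu}{C^2R}\Bigr)e_\tau,$$

so $e_\tau$ and $L_\tau/a_\tau$ tend to zero geometrically.

Thus $\theta(y)=\lim_\tau\theta(z^\tau)$ for every $y\in U_\infty$. Any $y\in F$ with $\theta(y)\ge\theta(\hat z)$ belongs to $U_\infty$, and therefore satisfies $\theta(y)=\theta(\hat z)$. This is the Pareto optimality of $\hat z$. □

Theorem 4.2 contains Theorem 4.5 of [7], where $L_\tau$ is written $\sum l^{(\tau+1)}_{pq}$. Boundedness of the parameters is not listed in that statement, but its proof uses the finiteness of $\max_\tau c^{(\tau)}_{pq}$. We use boundedness only to conclude that $L_\tau\to0$, and Section 5 shows that this conclusion can fail without it.

The one-step results of [7, Theorems 4.3 and 4.4] were not needed, but they can be read from (4.2). If $L=0$, the left inequality shows that $\theta$ is constant on $U(z)$, so $z$ and $z^+$ are Pareto optimal. If $L>0$, the right inequality shows that $\theta(z^+)$ dominates $\theta(z)$.

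### 4.2 Model Based on the ε-constraint Method

The second method of [7] requires only the rescaling (3.2). Fix a pair $rs\in J$ and numbers $\varepsilon_j$ for $j\ne rs$, and consider

$$(\varepsilon\text{-P})\qquad\max_{z\in F}\ \theta_{rs}(z)\quad\text{s.t.}\quad\theta_j(z)\ge\varepsilon_j,\quad j\ne rs.$$

Let (ε-P2) be the same problem with the additional constraint $\sigma_{rs}=c_{rs}$, where $c_{rs}$ is a constant. For nonnegative $\varepsilon_j$ this is an SOCP problem, since it amounts to minimizing $\nu_{rs}$ subject to $\sigma_j\ge\varepsilon_j\nu_j$ and linear constraints. The following statement corresponds to Theorems 4.9 and 4.10 of [7].

**Theorem 4.3.** *Suppose that* (ε-P) *has optimal solutions and that each of them satisfies $\kappa(z)\le c_{rs}$. Then $(c_{rs}/\sigma_{rs})z$ is optimal for* (ε-P2) *whenever $z$ is optimal for* (ε-P). *Every optimal solution of* (ε-P2) *is optimal for* (ε-P) *and weakly Pareto optimal for* (M2).

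*Proof.* By (3.2), the rescaled point is feasible for (ε-P2), and it attains the optimal value of (ε-P). Since (ε-P2) is a restriction of (ε-P), the two optimal values agree. This proves both assertions relating the two problems. Finally, a point of $F$ that increased all the ratios of an optimal solution would be feasible for (ε-P) with a larger objective value, which is impossible. □

## 5 Example

This section is not used in the proofs above. We give a run of IMB with unbounded parameters that satisfies the stated hypotheses of [7, Theorem 4.5], but for which $L_\tau$ does not tend to zero. The data are:

| Class | Patterns |
|---|---|
| 1 | $(0,0),\ (3,-3),\ (-3,-3)$ |
| 2 | $(1,1),\ (3,0),\ (1,5)$ |
| 3 | $(-1,1),\ (-3,0),\ (-1,5)$ |

### 5.1 Verification of the Assumptions

For every ordering $(p,q,r)$ of the classes, some pattern $x$ of class $p$ is the midpoint of patterns $x'$ of class $q$ and $x''$ of class $r$. Regard the subscripts of $\sigma$, $\nu$ and $\theta$ as unordered. At any point of $F$,

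$$g_{rq}(x'')\ge g_{pq}(x'')=2g_{pq}(x)-g_{pq}(x')\ge3\sigma_{pq},\qquad g_{rq}(x')<0.$$

The diameter of the data is less than $9$, so $3\sigma_{pq}\le9\nu_{qr}$, that is, $\sigma_{pq}/\sigma_{qr}\le3/\theta_{qr}$. Hence

$$c^M(z)\le 3/\min_j\theta_j(z),\qquad z\in F. \tag{5.1}$$

By (5.1) and Lemma 3.2, the finiteness and closedness assumptions of [7] hold at every feasible point.

### 5.2 An Infinite Run of IMB

For $u\in[1/2,1)$ and $\alpha\ge1$, put $\beta=\alpha/u$ and define $z(u,\alpha)$ by

$$w^1=0,\quad w^2=(\alpha,\beta)^\top,\quad w^3=(-\alpha,\beta)^\top,\qquad b^1=0,\quad b^2=b^3=-\tfrac{\alpha+\beta}2,$$

$$\sigma_{12}=\sigma_{13}=\tfrac{\alpha+\beta}2,\qquad\sigma_{23}=2\alpha.$$

Since $\alpha\le\beta\le2\alpha$, substituting the nine patterns shows that $z:=z(u,\alpha)$ lies in $F$. Moreover,

$$\theta_{12}(z)=\theta_{13}(z)=\tfrac12\sqrt{1+v^2},\qquad\theta_{23}(z)=1,\qquad v:=\sqrt{\frac{2u}{1+u^2}}\in[1/2,1).$$

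In particular, $c^M(z)\le6$ by (5.1). Let all components of $c$ equal some $a\ge6$. We claim that $z(v,a/2)$ solves $\mathrm P(z,c)$, with value $a(1-v)/2$.

For a feasible point $y$ of this problem, write $w^2-w^1=(\alpha_2,\beta_2)^\top$ and $w^3-w^1=(-\alpha_3,\beta_3)^\top$. The first patterns of the three classes give

$$2\sigma_{1q}\le\alpha_q+\beta_q\quad(q=2,3),\qquad\sigma_{23}\le\alpha_2+\alpha_3\le\nu_{23}.$$

Since $\theta_{23}(y)\ge1$, the last two inequalities are equalities. The Cauchy–Schwarz inequality gives $\sqrt{1+v^2}\,\nu_{1q}\ge v\alpha_q+\beta_q$, and so

$$\varphi_z(y)\le\tfrac12(1-v)(\alpha_2+\alpha_3)\le\tfrac12a(1-v).$$

At $z(v,a/2)$ we have $\sigma\le c$, and the three summands of (4.1) are $a(1-v)/4$, $a(1-v)/4$ and $0$. This point is therefore feasible and attains the bound, which proves the claim.

Now set

$$u_0=\tfrac12,\qquad u_{\tau+1}=\sqrt{\frac{2u_\tau}{1+u_\tau^2}},\qquad c^\tau_j=a_\tau=\frac6{1-u_{\tau+1}}.$$

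Then $z^0=z(u_0,1)$ and $z^{\tau+1}=z(u_{\tau+1},a_\tau/2)$ form a run of IMB with $a_\tau\ge c^M(z^\tau)$ and $L_\tau=3$ for every $\tau$.

## 6 Conclusion

We have derived the convergence theorem of Tatsumi, Hayashida, Kawachi and Tanino from the single estimate (4.2), whose proof consists of a rescaling and two bounds on the denominators. The objective vectors of IMB converge geometrically to a Pareto optimal value, with no closedness assumption and no upper restriction on the parameters. The subproblem values tend to zero for bounded parameters, and the example shows that this last assertion does not extend to arbitrary ones.
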